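\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Et}[1]{\mathbb{E}_{\theta}^{#1}}
\newcommand{\Xn}{{\bf X}^n}
\newcommand{\lamV}{\widehat{\lambda_{\mathbb{V}}}}

\begin{document}

\title{\bf Learning Coefficients and Their Estimation without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory behind WBIC, sBIC and the estimators of real log canonical thresholds assumes a compact parameter space and an analytic likelihood. Even a normal prior violates the first assumption.
We remove both assumptions for all models built from arithmetic operations, exponentials, logarithms and case distinctions. The true distribution only has to be a limit of model distributions.
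We prove that a learning coefficient always exists and is the coefficient of $\log n$ in the log marginal likelihood. When it is finite, it gives the Bayes generalization error on finite sample spaces, and Imai's variance estimator converges to it under a variance or moment condition.
The coefficient can be irrational, can depend on the prior variance, and can be smaller than the real log canonical threshold of every compact part of the model.
We also find the first-order optimal inverse temperature of WBIC, which need not be $1/\log n$. For a ReLU classifier with $k$ layers, a normal prior and noiseless labels on a finite input set, it is $2/(k\log n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $\Xn=(X_1,\dots,X_n)$ are independent observations with density $q$, and that a model $p(x|\theta)$, $\theta\in\Omega\subset\R^d$, has a proper prior $\varphi$. We write
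\[
L:=\int_\Omega p(\Xn|\theta)\,d\varphi(\theta),\qquad \ell_n:=\sum_{i=1}^n\log q(X_i).
\]
If $\Omega$ is compact, the model is analytic in $\theta$ and contains $q$, and certain moment conditions hold, then \cite{Watanabe2009} proved
\begin{equation}
\log L=\ell_n-\lambda\log n+(\mathfrak m-1)\log\log n+O_p(1). \label{classical}
\end{equation}
Here $\lambda$ is a positive rational number, the real log canonical threshold, and $\mathfrak m$ is a positive integer.

Both WBIC \citep{Watanabe2013} and sBIC \citep{Drton2017} rest on (\ref{classical}). Since $\lambda$ is rarely known, \cite{Imai2019} proposed to estimate it from the variance of the log likelihood under a tempered posterior, and to insert the estimates into sBIC. The resulting criterion is called WsBIC. Further estimators were given by \cite{Lau2023} and \cite{Takio2025}.

These methods are meant for models that cannot be analysed by hand, and such models seldom satisfy the assumptions of (\ref{classical}). Imai's first experiment already uses normal priors on unbounded parameters. Compactifying $\Omega$ helps only if the likelihood extends analytically to infinity \citep{Wei2023}, and the exponential function does not. Truncating the prior is not harmless either: equation (\ref{classical}) depends on sets of prior mass $n^{-\lambda}$, and a normal prior has that much mass at distance of order $\sqrt{\log n}$. It has therefore been unclear whether such models have a learning coefficient at all, and what the estimators estimate.

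In this paper, we answer both questions for all models that are definable in the sense of Section~\ref{sec:setting}. The class includes normal mixtures with unbounded likelihood and networks with ReLU, sigmoid, softmax and attention layers. The coefficient exists and governs the marginal likelihood (Theorem~\ref{thm:ml}). On finite sample spaces it governs the generalization error (Theorem~\ref{thm:gen}). Imai's estimator converges to it under a variance or moment condition (Theorem~\ref{thm:est}). When the penalty $\ell_n-\log L$ grows like $(\log n)^\rho$, WBIC multiplies it by $\rho$ (Theorem~\ref{thm:wbic}).

Resolution of singularities is not used. Bounds on marginal likelihoods by prior masses and tests are classical \citep{Haussler1997,Ghosal2000,Baraud2020}, but they do not show that any limit exists. We obtain limits by combining such bounds with Hellinger transforms \citep{LeCam1986}, regular variation and o-minimal geometry.

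Section~\ref{sec:setting} describes the models. Section~\ref{sec:lambda} constructs the learning coefficient, and Section~\ref{sec:est} treats its estimation and WBIC. Examples follow in Section~\ref{sec:ex} and a discussion in Section~\ref{sec:dis}. A technical lemma is proved in the Appendix.

\section{Tempered posteriors and definable models}
\label{sec:setting}

Put $f(x,\theta):=\log\{q(x)/p(x|\theta)\}$ and
\[
S_n(\theta):=\sum_{i=1}^n f(X_i,\theta),\qquad R_n:=e^{-S_n},\qquad Z_n(t):=\int R_n^t\,d\varphi .
\]
Thus $\log L=\ell_n+\log Z_n(1)$. The mean and variance under the tempered posterior $R_n^t\,d\varphi/Z_n(t)$ are written $\Et{t}$ and $\mathbb V_\theta^t$. The letter $E$ denotes expectation over data, and $Q$ and $P_\theta$ are the laws with densities $q$ and $p(\cdot|\theta)$. With $t_w=1/\log n$, WBIC and Imai's estimator are
\[
\mathrm{WBIC}=\Et{t_w}\{\log p(\Xn|\theta)\},\qquad \lamV=t^2\,\mathbb V_\theta^t\{\log p(\Xn|\theta)\}.
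\]
Imai takes $t=c/\log n$.

A set or function is \emph{definable} if it is first-order definable, with real parameters, in the structure $\R_{\rm an,exp}$ \citep{DMM1994}. This covers every finite formula built from arithmetic operations, $\exp$, $\log$, analytic functions restricted to compact boxes, and case distinctions by inequalities. The structure is o-minimal, which has two standard consequences \citep{Dries1998}. First, a definable function of one variable is eventually $C^1$, has a definable derivative, and has a limit in $[-\infty,\infty]$ at infinity. Second, a definable family of sets has finite VC dimension.

The sample space is the product of a finite set and $\R^h$, $h\ge0$, with the product of counting and Lebesgue measure. Let
\[
H(\theta):=\frac12\int(\sqrt p-\sqrt q)^2dx,\qquad K(\theta):=Ef,\qquad J(\theta):=Ef^2,
\]
where $K$ and $J$ may be infinite, and let
\[
v(\varepsilon):=\varphi(H\le\varepsilon),\qquad \Phi(\beta):=-\log v(1/\beta).
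\]
The following assumption is in force throughout.

\medskip
\noindent{\it Assumption (D).} The set $\Omega$, the prior density, $q(x)$ and $(x,\theta)\mapsto p(x|\theta)$ are definable, and $v(\varepsilon)>0$ for every $\varepsilon>0$.
\medskip

No continuity, common support or true parameter is required.

Integrals of globally subanalytic functions have an exact description \citep{Comte2000,Cluckers2011}, whereas integrals of definable functions need not be definable \citep[see][]{Cluckers2023}. An approximation is enough for us. We know of no published statement of it, so the Appendix gives a proof, which adapts an argument of \cite{Rosenlicht1983}.

\begin{lem}\label{lem:int}
For every definable $g:\R^{k+l}\to[0,\infty]$ and $\delta>0$, there is a definable $G:\R^k\to[0,\infty]$ with $e^{-\delta}G(a)\le\int g(a,x)\,dx\le e^{\delta}G(a)$ for all $a$.
\end{lem}

The lemma applies to $H$, and also to $K=\int\{q\log(q/p)-q+p\}\,dx$, because both integrands are non-negative.

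We record some elementary inequalities. The letters $c$ and $C$ denote positive constants that may change from line to line. H\"older's inequality gives
\begin{equation}
ER_n\le1,\qquad ER_n^t\le\exp\{-2\min(t,1-t)\,nH\}\quad(0<t<1). \label{holder}
\end{equation}
Let $\omega(y)=e^{-y}-1+y$. Then $K=E\omega(f)+P_\theta(q=0)$ and $2H=E(1-e^{-f/2})^2+P_\theta(q=0)$. Comparing the integrands on $\{f\le b\}$ and on $\{f>b\}$ gives, for each $b\ge1$,
\begin{equation}
2H\le K\le C_bH+J/b,\qquad J\le CH+E(f^2;f>1),\qquad Q(f>1)\le CH. \label{compare}
\end{equation}

\section{The learning coefficient}
\label{sec:lambda}

\subsection{Existence}

\begin{lem}\label{lem:rv}
Let $U$ be $H$ or $K$, and let $\chi(y)$ be $1_{[0,1]}(y)$, $e^{-y}$ or $ye^{-y}$, with $\chi(\infty)=0$. Suppose that $\psi(u):=-\log\int\chi(e^uU)\,d\varphi$ is finite for all $u$.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is a definable $g_\delta$ with
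$g_\delta(u-\delta)-3\delta\le\psi(u)\le g_\delta(u+\delta)+3\delta$.
\item[(b)] The limit $l=\lim_{u\to\infty}\psi(u)/u$ exists in $[0,\infty]$. If $l<\infty$, then $\psi=g+o(1)$ for a definable $g$ with $g'\to l$.
\item[(c)] The limit $r=\lim_{u\to\infty}\log\{1+\psi(u)\}/\log u$ exists in $[0,\infty]$. If $0<r<\infty$, then $\psi$ is regularly varying with index $r$, and $g_\delta'(u)\sim r\psi(u)/u$ for each $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose a definable $U_\delta$ within a factor $e^{\delta}$ of $U$. For each of the three functions $\chi$,
\[
e^{-2\delta}\chi(e^{u+\delta}U_\delta)\le\chi(e^uU)\le e^{2\delta}\chi(e^{u-\delta}U_\delta).
\]
Applying Lemma~\ref{lem:int} to $\int\chi(e^uU_\delta)\,d\varphi$ gives (a).

The derivative $g_\delta'$ has a limit. By (a), this is also the limit $l$ of $\psi(u)/u$, and $l\ge0$ because $\psi\ge0$. If $l<\infty$, then $\limsup|\psi-g_\delta|\le(l+3)\delta$. The definable function $g_\delta-g_1$ is then bounded at infinity, so it converges. Hence the upper and lower limits of $\psi-g_1$ differ by at most $2(l+3)\delta$ for every $\delta$. Thus $\psi-g_1$ converges, which proves (b).

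If $g_\delta$ is bounded at infinity, then $r=0$. Otherwise $g_\delta\to\infty$, and $ug_\delta'/g_\delta$ has a limit, which equals $r$ by l'H\^opital's rule and (a). If $r$ is finite, $g_\delta$ is regularly varying with index $r$, and (a) gives $\psi\sim g_\delta$.
\end{proof}

Taking $\psi(u)=\Phi(e^u)$, we can define
\[
\lambda:=\lim_{n\to\infty}\frac{\Phi(n)}{\log n},\qquad \rho:=\lim_{n\to\infty}\frac{\log\{1+\Phi(n)\}}{\log\log n}.
\]
We call $\lambda\in[0,\infty]$ the \emph{learning coefficient} and $\rho\in[0,\infty]$ the \emph{order}. If $0<\lambda<\infty$, then $\rho=1$.

If $\lambda<\infty$, then $\Phi$ is a definable function up to $o(1)$, and $v$ is regularly varying at $0$ with index $\lambda$. Potter's bounds \citep[Theorem 1.5.6]{Bingham1987} and $v\le1$ then give
\begin{equation}
v(y\varepsilon)\le Cy^{\lambda+1}v(\varepsilon)\qquad(y\ge1,\ \varepsilon>0). \label{potter}
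\end{equation}
Summing over dyadic ranges of $nH$, we get for each $c>0$
\begin{equation}
\int e^{-cnH}d\varphi=O\{v(1/n)\},\qquad \lim_{r\to\infty}\sup_n\frac{1}{v(1/n)}\int_{H>r/n}e^{-cnH}d\varphi=0. \label{tail}
\end{equation}

\subsection{Marginal likelihood}

\begin{thm}\label{thm:ml}
Under Assumption (D) alone, the following hold.
\begin{enumerate}
\item[(i)] $(\ell_n-\log L)/\log n\to\lambda$ in probability. If $0<\rho<\infty$, then $\log Z_n(t)=-\{1+o_p(1)\}\Phi(n)$ for each fixed $t\in(0,1]$.
\item[(ii)] If $\lambda<\infty$, then $\log L=\ell_n-\Phi(n)+O_p(\log\log n)$.
\item[(iii)] If $\lambda<\infty$, then $\log Z_n(t)+\Phi(n)$ converges in law to a real random variable for each fixed $t\in(0,1)$. The same holds for $t=1$ if $\sup_\theta R_n=O_p(1)$, and in particular if the sample space is finite.
\end{enumerate}
\end{thm}

By (i), $\lambda$ is the real log canonical threshold whenever (\ref{classical}) also applies.

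\begin{proof}
\emph{Lower bound.} Fix $\eta>0$ and let $\pi$ be the prior conditioned on $H\le\eta/n$. Since $ER_n^{1/2}=(1-H)^n$, we have $E\int(R_n^{1/2}-1)^2d\pi\le2\eta$. By Markov's inequality, $\pi(R_n\ge1/4)\ge1/2$ with probability at least $1-16\eta$. On that event,
\begin{equation}
Z_n(t)\ge v(\eta/n)/8\qquad(0<t\le1). \label{lower}
\end{equation}

\emph{Upper bound.} Fix $A\ge4$ and put $\varepsilon_n=(\log n)^A/n$. We claim that for each $t\in(0,1]$,
\begin{equation}
Z_n(t)=O_p\{v(\varepsilon_n)+e^{-cn\varepsilon_n}\}. \label{upper}
\end{equation}
For $t<1$ this follows from (\ref{holder}). For $t=1$, let $g_\theta=(p-q)/(p+q)$, with $0/0=0$, and let $\Delta=\int(p-q)^2/(p+q)\,dx\ge2H$. Then
\[
|g_\theta|\le1,\qquad P_\theta g_\theta-Qg_\theta=\Delta=P_\theta g_\theta^2+Qg_\theta^2 .
\]
The sets $\{\pm g_\theta>s\}$ form a VC class. Let $Q_n$ be the empirical measure and $l_n=(\log n)/n$. By the relative VC inequalities \citep[Theorem 5.1]{Boucheron2005}, with probability tending to one, every set $B$ in the class satisfies $|Q_nB-QB|\le C\{(l_nQB)^{1/2}+l_n\}$. Integrating over $s\in(0,1)$ and using $Q(|g_\theta|>s)\le\min(1,\Delta/s^2)$, we obtain
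\[
|(Q_n-Q)g_\theta|\le C\{(l_n\Delta)^{1/2}\log n+l_n\}\qquad\text{whenever }\Delta\ge1/n.
\]
Therefore the event
\[
\mathcal E_n=\{(Q_n-Q)g_\theta\le\Delta/2\text{ for all $\theta$ with }H>\varepsilon_n\}
\]
has probability tending to one. For each such $\theta$, Bernstein's inequality under $P_\theta$ gives
\[
E(1_{\mathcal E_n}R_n)\le P_\theta^n\{(Q_n-P_\theta)g_\theta\le-\Delta/2\}\le e^{-3n\Delta/32}.
\]
For the other $\theta$ we use $ER_n\le1$. Fubini's theorem now gives (\ref{upper}).

If $\lambda<\infty$, then (\ref{potter}), (\ref{lower}) and (\ref{upper}) give (ii), and hence the first claim of (i). If $\lambda=\infty$, that claim follows from (\ref{upper}). If $0<\rho<\infty$, take $A>\rho$. By Lemma~\ref{lem:rv}(c), both $\Phi(n/\eta)$ and $\Phi(1/\varepsilon_n)$ are asymptotic to $\Phi(n)$. This completes (i).

\emph{Limit law.} Fix $r,b\ge1$, let $\pi_n$ be the prior conditioned on $H\le r/n$, and put
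\[
Y_n=\int\min(R_n,b)^t\,d\pi_n .
\]
We first show that each moment $EY_n^k$ converges. Draw $\theta_1,\dots,\theta_k$ from $\pi_n$, independently of each other and of the data. For positive $s_0,\dots,s_k$ with sum $1$,
\begin{equation}
E\prod_{j=1}^kR_n(\theta_j)^{s_j}=\int(1-A_s)^n\,d\pi_n^{\otimes k}=\int e^{-nA_s}\,d\pi_n^{\otimes k}+o(1), \label{mellin}
\end{equation}
where, with $p_j=p(\cdot|\theta_j)$,
\[
A_s=\int\Bigl(s_0q+\sum_{j=1}^k s_jp_j-q^{s_0}\prod_{j=1}^k p_j^{s_j}\Bigr)dx\in[0,1].
\]
This integrand is non-negative. By Lemma~\ref{lem:int}, we can replace $A_s$ and $H$ by definable functions within a factor $e^\delta$. The replacement changes $e^{-nA_s}$ by at most $\delta$. It changes $\pi_n$ by $O(\delta)+o(1)$ in total variation, since $v$ is regularly varying. After the replacement, Lemma~\ref{lem:int} shows that the last integral in (\ref{mellin}) is within $O(\delta)$ of a bounded definable function of $n$, and such a function converges. As $\delta$ is arbitrary, (\ref{mellin}) converges.

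The vectors $(R_n(\theta_j))_{j\le k}$ are tight in $[0,\infty)^k$. The products in (\ref{mellin}) are uniformly integrable, because their moments of order $1/(1-s_0)$ are at most $1$. All subsequential limit laws thus have the same Mellin transform on an open set, so they agree on $(0,\infty)^k$. The function $\prod_j\min(y_j,b)^t$ is bounded and continuous, and it vanishes outside $(0,\infty)^k$. Hence $EY_n^k$ converges. Being bounded, $Y_n$ converges in law.

Next,
\[
0\le\frac{Z_n(t)}{v(1/n)}-\frac{v(r/n)}{v(1/n)}Y_n\le\frac1{v(1/n)}\Bigl(\int_{H>r/n}R_n^t\,d\varphi+\int_{H\le r/n,\ R_n>b}R_n^t\,d\varphi\Bigr),
\]
and $v(r/n)/v(1/n)\to r^\lambda$. Let $t<1$. By (\ref{holder}) and (\ref{tail}), the first term on the right has uniformly small mean when $r$ is large. The second has mean at most $Cr^{\lambda+1}b^{t-1}$, which is small for large $b$. If $t=1$, we first choose $b$ so that $\sup R_n\le b$ with high probability. On that event the second term vanishes and $R_n\le(bR_n)^{1/2}$, and we then choose $r$.

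In both cases $Z_n(t)/v(1/n)$ is approximated arbitrarily well in probability by sequences that converge in law. It therefore converges in law. The limit is positive almost surely by (\ref{lower}) and (\ref{potter}).

Finally, on a finite sample space, $\log\sup R_n$ is at most Pearson's statistic $\chi_n^2$ for $q$, whose moments of every order are bounded in $n$.
\end{proof}

\subsection{Generalization error}

In this subsection $\langle\cdot\rangle=\Et{1}$ and $Z_n=Z_n(1)$. The predictive density is $\bar p=\langle p(\cdot|\theta)\rangle$, and the Bayes generalization error is $G_n=\int q\log(q/\bar p)\,dx$.

\begin{thm}\label{thm:gen}
If the sample space is finite and $\lambda<\infty$, then $EG_n=\lambda/n+o(1/n)$.
\end{thm}

\begin{proof}
Let $\mathcal A=\{q>0\}$, and choose $\varepsilon_0$ so that $H\le\varepsilon_0$ implies $|f|\le1$ on $\mathcal A$. Let $\pi_n$ be the prior conditioned on $H\le1/n$, and put $Z_n^+=\int R_ne^{nH/2}d\varphi$. By Jensen's inequality and the bound $\log\sup R_n\le\chi_n^2$,
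\[
-\int S_n\,d\pi_n\le\log\frac{Z_n}{v(1/n)}\le\log\frac{Z_n^+}{v(1/n)}\le\frac{\chi_n^2}2+\log\frac{\int R_n^{1/2}e^{nH/2}d\varphi}{v(1/n)} .
\]
For large $n$, the left side is a sum of $n$ independent variables bounded by $1$, with means and variances $O(1/n)$ by (\ref{compare}). The last fraction has bounded mean by (\ref{holder}) and (\ref{tail}). So the two middle terms have bounded moments of every order.

This has two consequences. First, $E\log Z_n+\Phi(n)$ converges, by Theorem~\ref{thm:ml}(iii). Since $EG_n=E\log Z_n-E\log Z_{n+1}$,
\begin{equation}
\sum_{n\le j<zn}EG_j\to\lambda\log z\qquad(z>1). \label{window}
\end{equation}
Second, $\log\langle e^{nH/2}\rangle=\log(Z_n^+/Z_n)$ has bounded moments. Every $Y\ge0$ satisfies $\langle Y^k\rangle\le C_k(1+\log\langle e^Y\rangle)^k$. Hence $E\langle H^k\rangle=O(n^{-k})$ for every $k$.

We now bound the decrease of $EG_n$ in one step. Put $T(\theta)=\sum_{\mathcal A}qp/\bar p$, so that $\langle T\rangle=1$. For new independent observations $X$ and $X'$, Jensen's inequality gives
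\[
G_n-E(G_{n+1}|\Xn)=E_{X,X'}\log\frac{\langle p(X|\theta)p(X'|\theta)\rangle}{\bar p(X)\bar p(X')}\le\log\langle T^2\rangle\le\langle(T-1)^2\rangle .
\]
Moreover,
\[
T-1=\sum_{\mathcal A}\frac{(q-\bar p)(p-\bar p)}{\bar p}-\sum_{\mathcal A^c}(p-\bar p),\qquad |p-q|\le C\sqrt H,\qquad\sum_{\mathcal A^c}p\le2H.
\]
If $\langle H\rangle$ is below a small constant, then $\bar p\ge q/2$, and so $|T-1|\le C(H+\langle H\rangle)$. The opposite event has probability $O(n^{-3})$. On it we use $G_{n+1}\ge0$ and $G_n\le Cn$; the latter holds because $e^{-j}v(\varepsilon_0)\le Z_j\le(\min_{\mathcal A}q)^{-j}$ for all $j$. Altogether, $EG_{n+1}\ge EG_n-C/n^2$.

Comparing $EG_n$ with the terms of the sums (\ref{window}) over $[n,zn)$ and $[n/z,n)$ gives, for $1<z<2$,
\[
\frac{\lambda\log z}{1-1/z}-C(z-1)\le\liminf nEG_n\le\limsup nEG_n\le\frac{\lambda\log z}{z-1}+C(z-1).
\]
Letting $z\downarrow1$ completes the proof.
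\end{proof}

\section{Estimation of the learning coefficient}
\label{sec:est}

\subsection{Estimator $\lamV$}

Assumption (D) alone does not make $\lamV$ consistent. Take the model $\mathrm{Unif}(\theta,\theta+1)$ with a normal prior and $q=\mathrm{Unif}(0,1)$. Then $H=\min(|\theta|,1)$ and $\lambda=1$. The likelihood takes only the values $0$ and $1$, so $\lamV=0$. We exclude such cases by one of the following conditions.

\medskip
\noindent{\it Condition (V).} There are a set $\Omega_0$ and a constant $B\ge1$ such that $J\le BK<\infty$ on $\Omega_0$, and $\varphi(\{H\le\varepsilon\}\setminus\Omega_0)=o\{v(\varepsilon)\}$ as $\varepsilon\to0$.

\smallskip
\noindent{\it Condition (M).} $\int E\max(f,0)^s\,d\varphi<\infty$ for every $s\ge1$.
\medskip

Condition (V) is Watanabe's condition of relatively finite variance, required only for most of the prior mass near $q$. We write (V$_0$) for the special case in which $\Omega_0=\{H\le\varepsilon_0\}$ for some $\varepsilon_0>0$. By (\ref{compare}), (V$_0$) holds on every finite sample space.

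\begin{thm}\label{thm:est}
Let $\lambda<\infty$, $t=t_n\to0$ and $nt\to\infty$. Assume either (V), or (M) together with $t=O(n^{-a})$ for some $a>0$. Then the law of $tS_n$ under the tempered posterior converges in probability, with all its moments, to the gamma law with shape $\lambda$ and scale $1$ (the point mass at $0$ if $\lambda=0$). In particular,
\[
\lamV\to\lambda\quad\text{and}\quad t\,\Et{t}S_n\to\lambda\quad\text{in probability.}
\]
Under (V), therefore, $\mathrm{WBIC}=\log L+o_p(\log n)$.
\end{thm}

\begin{proof}
Put $\beta=nt$ and $w(\varepsilon)=\varphi(K\le\varepsilon)$. Note that $w\le v$.

\emph{A bound at fixed $\theta$.} For $0<t\le1$ we have $\omega(ty)\le t^2y^2/2$ if $y\ge0$, and $\omega(ty)\le t^2\omega(y)$ if $y<0$. So, if $J<\infty$, then $Ee^{-tf}\le1-tK+t^2(K+J)$. Together with Jensen's inequality, this gives
\begin{equation}
e^{-\beta K}\le Ee^{-tS_n}\le e^{-\beta K+\beta t(K+J)}. \label{first}
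\end{equation}
Using the lower bound at $t$ and the upper bound at $2t$, we get for $t\le1/2$
\begin{equation}
E(e^{-tS_n}-e^{-\beta K})^2\le e^{-2\beta K}\{e^{4\beta t(K+J)}-1\}. \label{second}
\end{equation}

\emph{Exceptional parameters.} We show that $\log w(\varepsilon)/\log\varepsilon\to\lambda$. We also find sets $\Omega_n$ and numbers $B_n\ge1$ with $tB_n\to0$ such that
\begin{equation}
J\le B_n(K+1/\beta)<\infty\ \text{ on }\Omega_n,\qquad\int_{\Omega\setminus\Omega_n}e^{-2\beta H}d\varphi=o\{w(1/\beta)\}. \label{good}
\end{equation}

Under (V), take $\Omega_n=\Omega_0$ and $B_n=B$. Inequality (\ref{compare}) with $b=2B$ gives $K\le CH$ on $\Omega_0$, so $w\asymp v$. The integral in (\ref{good}) equals
\[
\int_0^\infty2e^{-2y}\,\varphi(\{H\le y/\beta\}\setminus\Omega_0)\,dy .
\]
It is $o\{v(1/\beta)\}$ by (\ref{potter}) and dominated convergence.

Under (M), fix $\delta>0$ with $3\delta<\min(a,1)$, and take $s>(\lambda+2)/\delta$. Let $\Omega_n$ be the set where $E\max(f,0)^s\le\beta^{s\delta}$. Its complement has prior mass $O(\beta^{-\lambda-2})$. On $\Omega_n$, (\ref{compare}) and H\"older's inequality give
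\[
J\le CH+C\beta^{2\delta}H^{1-2/s}\le C\beta^{3\delta}(H+1/\beta).
\]
By (\ref{compare}) again, $w(C\beta^{3\delta-1})\ge v(1/\beta)/2$ for all large $\beta$. Since $\delta$ is arbitrarily small, $\log w(\varepsilon)/\log\varepsilon\to\lambda$. So (\ref{good}) holds with $B_n=C\beta^{3\delta}$.

\emph{Laplace transforms.} By Lemma~\ref{lem:rv}(b), $w$ is regularly varying with index $\lambda$. Karamata's theorem \citep[Theorem 1.7.1$'$]{Bingham1987} gives
\[
\int e^{-\beta K}d\varphi\sim\Gamma(\lambda+1)\,w(1/\beta).
\]
Put $\eta=8tB_n\to0$. On $\Omega_n$ we have $4\beta t(K+J)\le\eta(\beta K+1)$. Since $e^{\eta y}-1\le\eta e^y$ for $\eta\le1$ and $y\ge0$, inequality (\ref{second}) yields
\[
E|e^{-tS_n}-e^{-\beta K}|\le(e\eta)^{1/2}e^{-\beta K/2}.
\]
Outside $\Omega_n$, the left side is at most $2e^{-2\beta H}$ by (\ref{holder}) and (\ref{compare}). Integrating over $\theta$, we obtain
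\begin{equation}
Z_n(t)=\{1+o_p(1)\}\int e^{-\beta K}d\varphi. \label{selfav}
\end{equation}
The hypotheses are unchanged when $t$ is multiplied by a constant $z>0$. Hence
\[
\Et{t}e^{(1-z)tS_n}=Z_n(zt)/Z_n(t)\to z^{-\lambda}\quad\text{in probability.}
\]
Every subsequence has a further subsequence along which this holds almost surely for all rational $z>0$, and then for all $z>0$ by convexity. The limit is the moment generating function of the stated gamma law. Convergence of moment generating functions near the origin implies convergence in law and of all moments.
\end{proof}

\subsection{Optimal temperature}

The optimal inverse temperature $t^*$ is defined by $\Et{t^*}\log p(\Xn|\theta)=\log L$. In the compact analytic case, $t^*\log n\to1$ \citep{Watanabe2013}, and \cite{Imai2019} bases the choice of hyperparameter on this fact. We show that the limit is in fact the order $\rho$. The next theorem allows $\lambda=0$ and $\lambda=\infty$.

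\begin{thm}\label{thm:wbic}
Assume (V$_0$) and $0<\rho<\infty$. If $t\to0$ and $\beta=nt\to\infty$, then
\begin{equation}
t\,\Et{t}S_n=\{\rho+o_p(1)\}\frac{\Phi(\beta)}{\log\beta}. \label{energy}
\end{equation}
Consequently, in probability,
\[
\frac{\ell_n-\mathrm{WBIC}}{\ell_n-\log L}\to\rho,\qquad t^*\log n\to\rho .
\]
\end{thm}

\begin{proof}
Put $u=\log\beta$, $D(u)=\rho\,\Phi(e^u)/u$ and $\Lambda(u)=-\log\int e^{-\beta K}d\varphi$. We have $K\ge2H$ everywhere and $K\le CH$ on $\Omega_0$. So, for $A>\rho$ and large $\beta$,
\[
e^{-C}v(1/\beta)\le e^{-\Lambda(u)}\le v(u^A/\beta)+e^{-2u^A}.
\]
Lemma~\ref{lem:rv}(c) then gives $\Lambda(u)\sim\Phi(e^u)$. By (\ref{holder}) and (\ref{compare}), the set $\Omega\setminus\Omega_0$ contributes $O(e^{-c\beta})$ in mean to each integral below, which is negligible.

If $0<\lambda<\infty$, then (\ref{energy}) is part of Theorem~\ref{thm:est}. Two cases remain.

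\emph{The case $\lambda=\infty$.} Here $D\to\infty$. Apply Lemma~\ref{lem:rv}(a) and (c) to $\Lambda$. Since $g_\delta'\sim D$ for every $\delta$,
\begin{equation}
\Lambda(u+y)-\Lambda(u)=\{y+o(1)\}D(u) \label{incr}
\end{equation}
for each real $y$. As $\Lambda$ is monotone, this holds locally uniformly in $y$. As $-\Lambda(u+\log z)$ is convex in $z$, we also get $\Lambda'\sim D$.

Inequality (\ref{first}), Markov's inequality and (\ref{incr}) give $\log Z_n(t)\le-\Lambda(u)+o_p(D)$. For the reverse bound, let $\mu$ be the probability measure on $\Omega_0$ proportional to $e^{-\beta K}\varphi$. By Jensen's inequality,
\[
\log Z_n(t)\ge-\Lambda(u)+o(1)-\int(tS_n-\beta K)\,d\mu .
\]
The last integral has second moment at most $tB\int\beta K\,d\mu=O(t\Lambda')=O(tD)$. So $\log Z_n(t)=-\Lambda(u)+o_p(D)$. Applying this to $zt$ gives
\[
\{\log Z_n(zt)+\Lambda(u)\}/D(u)\to-\log z\quad\text{in probability.}
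\]
The left side is convex in $z$, so its derivative at $z=1$ converges to $-1$. This is (\ref{energy}).

\emph{The case $\lambda=0$.} Let $N(\beta)=\int\beta Ke^{-\beta K}d\varphi=\Lambda'(u)e^{-\Lambda(u)}$. Since $\rho>0$, we have $\varphi(K=0)=0$, and therefore
\[
\int_\beta^\infty N(b)\,\frac{db}b=e^{-\Lambda(u)}=\beta^{-o(1)}.
\]
So the limit $l$ in Lemma~\ref{lem:rv}(b) for $-\log N(e^u)$ is $0$. Thus $N$ is slowly varying, and $N$, $e^{-\Lambda}$ and $\Lambda$ are asymptotic to definable functions. It follows that $u\Lambda'/\Lambda$ has a limit, which is $\rho$ by l'H\^opital's rule. Hence $Ne^{\Lambda}\sim D$. In view of (\ref{selfav}), it remains to prove
\begin{equation}
\int tS_ne^{-tS_n}d\varphi=\{1+o_p(1)\}N(\beta). \label{numer}
\end{equation}
On $\Omega_0$, (\ref{second}) gives $E|e^{-tS_n}-e^{-\beta K}|\le C(t\beta K)^{1/2}e^{-\beta K/2}$ for small $t$. A comparison of derivatives gives
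\[
|ye^{-y}-y_0e^{-y_0}|\le C(|e^{-y/2}-e^{-y_0/2}|+|e^{-2y}-e^{-2y_0}|).
\]
We use the first bound at $t/2$ and at $2t$. The mean absolute error in (\ref{numer}) is then at most $O(e^{-c\beta})$ plus
\[
C\sqrt t\int(\beta K)^{1/2}e^{-\beta K/4}d\varphi=C\sqrt{t/\pi}\int_{1/4}^\infty\frac{N(z\beta)}{z\sqrt{z-1/4}}\,dz .
\]
By Potter's bounds, $N(z\beta)\le Cz^{1/4}N(\beta)$ for $z\ge1/4$. So this is $O\{\sqrt t\,N(\beta)\}$, which proves (\ref{numer}) and (\ref{energy}).

Finally, for $t=c/\log n$, equation (\ref{energy}) reads $\Et{t}S_n=\{\rho/c+o_p(1)\}\Phi(n)$. Theorem~\ref{thm:ml}(i) gives $\ell_n-\log L=\{1+o_p(1)\}\Phi(n)$. Both consequences follow, because $\Et{t}S_n$ is continuous and non-increasing in $t$.
\end{proof}

The order can be estimated, and WBIC corrected, without knowledge of $q$ and without a maximum likelihood estimator. Define
\[
\ell^*=\Et{1/2}\log p(\Xn|\theta),\qquad T_t=t\{\ell^*-\Et{t}\log p(\Xn|\theta)\},\qquad\widehat\rho=1+\log_2\frac{T_{t_w}}{T_{1/\sqrt n}} .
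\]

\begin{cor}\label{cor:fix}
Under the assumptions of Theorem~\ref{thm:wbic}, $\widehat\rho\to\rho$ in probability, and
\[
\ell^*-(\ell^*-\mathrm{WBIC})/\widehat\rho=\log L+o_p\{\Phi(n)\}.
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:ml}(i), the convex functions $\log Z_n(t)/\Phi(n)$ converge to a constant on $(0,1]$. Their derivatives at $1/2$ thus converge to $0$, that is, $\ell^*=\ell_n+o_p\{\Phi(n)\}$. Now apply (\ref{energy}) at the two temperatures and use $\Phi(\sqrt n)\sim2^{-\rho}\Phi(n)$.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Mixtures and regression networks}

The first experiment of \cite{Imai2019} uses the model $\alpha_1N(\mu_1,1)+\alpha_2N(\mu_2,1)$, with a uniform prior on the weights, $N(0,4)$ priors on the means, and $q=N(0,1)$. Comparing the means of $e^{-x^2/2}$ under $p$ and $q$ gives
\[
\sum_j\alpha_j\min(\mu_j^2,1)\le C\sqrt H .
\]
Suppose that $H$ is small and $\alpha_1\ge1/2$. Then $\mu_1^4\le CH$ and $f\le3/4+|\mu_1x|$. Hence $f^21_{f>1}\le256\mu_1^4x^4$, and (\ref{compare}) gives (V$_0$). If also $|\mu_2|>1$ and $H\le\varepsilon$, then $\alpha_2$ and $\mu_1$ are $O(\sqrt\varepsilon)$, so this region has prior mass $O(\varepsilon)$. Thus $\lambda$ equals the compact value $3/4$ \citep{Aoyagi2010}, and Theorem~\ref{thm:est} justifies the experiment.

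Now let the precisions $\tau_j$ be unknown too, with gamma priors. Allow any finite number of components and any $q$ in the model. The likelihood is unbounded when there are at least two components, so sBIC is not defined. However, $\lambda<\infty$ because $H$ is H\"older continuous at a true parameter. Also, $f\le C+\max_j\{|\log\tau_j|+\tau_j(x-\mu_j)^2\}$, so (M) holds. Hence $\lamV$ at $t=n^{-a}$ is consistent for every $a\in(0,1)$.

Next, let $Y\sim N(g_\theta(X),1)$ with $X$ uniform on a cube. Here $g_\theta$ is a ReLU or sigmoid network, the prior is normal, and the data come from some $\theta_0$. Then $\lambda\le d/2$, and $J\le CK$ on $\Omega_0=\{\sup_x|g_\theta-g_{\theta_0}|\le1\}$. The Lipschitz constant of $g_\theta$ grows polynomially in $|\theta|$, so $H\ge c(1+|\theta|)^{-C}$ outside $\Omega_0$. The exceptional mass in (V) is therefore smaller than any power of $\varepsilon$. Theorem~\ref{thm:est} applies, in particular at $t=c/\log n$.

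\subsection{A coefficient that is not a real log canonical threshold}

Consider a model with one radial basis unit:
\[
X\sim N(0,\tau^2),\qquad Y|X\sim N(ae^{-(X-b)^2/2},1).
\]
Take independent priors $\tau\sim\mathrm{Unif}(1/2,2)$, $a\sim\mathrm{Unif}(-1,1)$ and $b\sim N(0,\sigma^2)$. Let the data come from the submodel $a=0$, with $\tau=\tau_0\in(1/2,2)$, and put $\kappa=1+2\tau_0^2$. Direct calculation gives $J\le CK$, and so, by (\ref{compare}),
\[
H\asymp K\asymp(\tau-\tau_0)^2+a^2e^{-b^2/\kappa}.
\]
If $b$ is restricted to any bounded interval, the real log canonical threshold is $1$. Without this restriction,
\[
v(\varepsilon)\asymp\sqrt\varepsilon\int\min\{1,\sqrt\varepsilon\,e^{b^2/(2\kappa)}\}\,e^{-b^2/(2\sigma^2)}\,db .
\]
Splitting the integral at $b^2=\kappa\log(1/\varepsilon)$ gives $\Phi(n)=\lambda\log n-(\mathfrak m-1)\log\log n+O(1)$, where
\[
(\lambda,\mathfrak m)=\begin{cases}(1,\ 1),&\sigma^2<\kappa,\\ (1,\ 3/2),&\sigma^2=\kappa,\\ \bigl(\frac12+\frac{\kappa}{2\sigma^2},\ 1/2\bigr),&\sigma^2>\kappa.\end{cases}
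\]
For $\tau_0=1$ and $\sigma^2=4$ we get $\lambda=7/8$. Every fixed truncation of the prior then changes $\log L$ by a term of order $\log n$.

When $\sigma^2>\kappa$, the coefficient varies continuously with the true parameter $\tau_0$ of the submodel. Both sBIC and WsBIC use one coefficient for each pair of a model and a submodel, and no such number exists here. The estimator $\lamV$ computed from the observed data is still consistent, by Theorem~\ref{thm:est}.

\subsection{Deep classifiers}

Let $x$ range over a finite set with a known positive distribution, and let the label be a deterministic function $y(x)\in\{-1,1\}$. The model is $p(y|x,\theta)=1/(1+e^{-yg_\theta(x)})$, where $g_\theta$ is a ReLU network with $k$ layers and no biases. The case $k=1$ is logistic regression. The prior is $N(0,\sigma^2I)$. Put $m(\theta)=\min_xy(x)g_\theta(x)$, and assume that the margin $\gamma=\max_{|\theta|=1}m(\theta)$ is positive. This is the margin studied for gradient descent by \cite{Lyu2020}.

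No finite parameter gives the true distribution, and $H\asymp1/(1+e^{m})$. The function $m$ is continuous and positively homogeneous of degree $k$. So the sets $\{m\ge s\}$ and $\{m>s\}$ are dilates of fixed sets, and both lie at distance $(s/\gamma)^{1/k}$ from the origin. The normal tail estimate gives
\[
\Phi(n)\sim\frac1{2\sigma^2}\Bigl(\frac{\log n}{\gamma}\Bigr)^{2/k},\qquad\rho=\frac2k .
\]
For $k=2$, the learning coefficient is $\lambda=1/(2\sigma^2\gamma)$. It is the limit of both $nEG_n$ and $\lamV$. For every $k$, Theorem~\ref{thm:wbic} gives $t^*\log n\to2/k$. Thus WBIC doubles the penalty of logistic regression and halves the penalty of a four-layer network. Corollary~\ref{cor:fix} removes both errors.

\section{Discussion}
\label{sec:dis}

We have shown that the learning coefficient and its variance estimator need neither compactness nor analyticity. Some features of the classical theory do need them: the rationality of $\lambda$, the integrality of $\mathfrak m$, the independence of $\lambda$ from a smooth positive prior, and the temperature $1/\log n$. The estimator $\lamV$ converges to the coefficient in the marginal likelihood even when a resolution of singularities on compact sets gives a different number.

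The results have limits. We require definability in $x$, which Watanabe's theory does not, and we do not cover unbounded counts, improper priors, or distributions $q$ outside the closure of the model. When the likelihood ratio is unbounded, our error term at $t=1$ is only $O_p(\log\log n)$. Theorem~\ref{thm:gen} is restricted to finite sample spaces. Finally, the theorems concern exact posterior expectations. In Section 5.2 the relevant parameters lie at distance of order $\sqrt{\log n}$, and it would be useful to know whether common MCMC methods reach them.

\begin{appendices}
\section{Proof of Lemma~\ref{lem:int}}

We use two published results. Here $\R_{\rm an}$ is the real field with restricted analytic functions.
\begin{enumerate}
\item[(F1)] Every definable function is given piecewise by finitely many compositions of $\R_{\rm an}$-definable functions, $\exp$ and $\log$ \citep{DMM1994}.
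\item[(F2)] Let $\mathcal M\subset\mathcal F$ be elementary extensions of $\R_{\rm an}$, where $\mathcal F$ is the $\R_{\rm an}$-definable closure of $\mathcal M$ and $r$ further elements. For the natural valuation, the value group of $\mathcal F$ modulo that of $\mathcal M$ has dimension at most $r$ over $\mathbb Q$. This is the valuation inequality \citep[Section 5]{Dries1997}.
\end{enumerate}

\emph{Reduction.} By Tonelli's theorem we may take $l=1$. The set of $a$ for which $g(a,\cdot)=\infty$ on an interval is definable, and we put $G=\infty$ there. So we may assume that $g$ is finite. It suffices to find a definable $P(a,x)$ such that, for each $a$,
\begin{equation}
e^{-\delta}g\le\partial_xP\le e^{\delta}g \label{anti}
\end{equation}
for all but finitely many $x$. Indeed, cell decomposition splits the line, definably in $a$, into a bounded number of points and of intervals on which $P(a,\cdot)$ is $C^1$. The sum $G(a)$ of the increments of $P(a,\cdot)$ over these intervals is definable and has the required property.

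\medskip
\noindent\emph{Claim.} Let $a$ and $x$ lie in an elementary extension of $\R_{\rm an,exp}$, and let $\mathcal M$ be the definable closure of $\R$ and $a$. If $x\notin\mathcal M$ and $g(a,x)>0$, then $\partial_xP(a,x)/g(a,x)-1$ is infinitesimal for some definable $P$.
\medskip

Given the claim, the compactness theorem provides finitely many definable functions $e_i$ and $P_j$ with the following property. At each real $(a,x)$ with $g>0$, either $x=e_i(a)$ for some $i$, or some $P_j$ satisfies (\ref{anti}). Let $P=P_j$ for the least such $j$, and let $P=0$ if $g=0$ or there is no such $j$. For fixed $a$ this choice changes at only finitely many $x$, so $P$ is as required.

\emph{Proof of the claim.} Let $\mathcal K$ be the definable closure of $\mathcal M$ and $x$. Its elements are the values at $x$ of $\mathcal M$-definable functions. Every $\mathcal M$-definable set containing $x$ contains an open interval around $x$ with endpoints in $\mathcal M\cup\{\pm\infty\}$. Hence differentiation in $x$ is a well-defined derivation $u\mapsto u'$ of $\mathcal K$. Write $u^\dagger=u'/u$ and $g=g(a,x)$.

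Write $u\prec w$ if $u/w$ is infinitesimal, and $u\asymp w$ if $|u/w|$ lies between two positive real numbers. Call $u\ne0$ \emph{new} if there is no $c\in\mathcal M$ with $u\asymp c$. A new element has $u'\ne0$. The basic observation is
\begin{equation}
\text{if $u$ is new and $|w|$ is bounded by a real number, then }w'\prec u^\dagger. \label{rule}
\end{equation}
Otherwise there are real $c,C>0$ and an interval as above on which $u$ and $w$ are $C^1$, $u\ne0$, $|w|\le C$ and $|w'|>c|u^\dagger|$. On this interval $w$ is monotone, so $\log|u|$ varies by at most $2C/c$. The interval contains a point of $\mathcal M$, and so $u$ is not new. This proves (\ref{rule}). In particular, if $u$ is new and $w\ne0$ is not new, then $w^\dagger\prec u^\dagger$.

By (F1), there are elements $y_1=x,y_2,\dots,y_r$ with the following properties, where $\mathcal F_i$ is the $\R_{\rm an}$-definable closure of $\mathcal M$ and $y_1,\dots,y_i$. Each $y_{i+1}$ lies outside $\mathcal F_i$ and is the exponential or logarithm of an element of $\mathcal F_i$, and $g\in\mathcal F:=\mathcal F_r$. The $y_i$ are independent over $\mathcal M$ in $\R_{\rm an}$, so functions that are $\R_{\rm an}$-definable over $\mathcal M$ are $C^1$ near $(y_1,\dots,y_i)$. By the chain rule and induction on $i$, the field $\mathcal F$ is closed under the derivation.

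There are no new elements $w_0,\dots,w_r\in\mathcal F$ with
\begin{equation}
w_r^\dagger\prec\dots\prec w_1^\dagger\prec w_0^\dagger. \label{chain}
\end{equation}
To see this, note that by (F2) some product $w=\prod w_i^{n_i}$, with integers $n_i$ not all zero, is not new. Let $i$ be the least index with $n_i\ne0$. Then (\ref{chain}) gives $w^\dagger\asymp w_i^\dagger$, whereas (\ref{rule}) gives $w^\dagger\prec w_i^\dagger$.

Suppose now that the claim fails. Then $g/P'$ is new for every $P\in\mathcal K$ with $P'\ne0$. For if $g/P'\asymp c\in\mathcal M$, a real multiple of $cP$ would satisfy the claim. Define
\[
u_0=g,\qquad u_{i+1}=g/u_i^\dagger,\qquad w_i=u_{i+1}/u_i=g/u_i'.
\]
Taking $P=x$, $P=\log|u_i|$ and $P=u_i$ shows inductively that these elements of $\mathcal F$ are well defined and new.

Since $w_{i+1}=u_i^\dagger/u_{i+1}^\dagger$ is new, we can name the two elements $u_i^\dagger$ and $u_{i+1}^\dagger$ as $b$ and $b^*$ in such a way that $b\prec b^*$. Then $w_i^\dagger=u_{i+1}^\dagger-u_i^\dagger\asymp b^*$. The quotient $b/b^*=w_{i+1}^{\pm1}$ is bounded, and $b$ is the logarithmic derivative of a new element. So (\ref{rule}) gives $(b/b^*)'\prec b$. Dividing by $b/b^*$, we obtain
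\[
w_{i+1}^\dagger\prec b^*\asymp w_i^\dagger\qquad\text{for every }i.
\]
This is a chain of the form (\ref{chain}), a contradiction. \qed
\end{appendices}

\end{document}
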